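# Worst-Case Bounds from Relaxed Nonserial Decision Diagrams for Packing Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonserial decision diagram (DD) of width $2^w$ can represent any 0–1 problem of induced width $w$ exactly. When only a smaller width $W$ is affordable, one settles for a relaxed DD and a bound on the optimal value. This paper determines how weak the bound can be for packing problems with nonnegative linear objectives. If the DD is compiled before the objective is known, the worst-case ratio of bound to optimum is exactly $w+1-\lfloor\log_2 W\rfloor$, so that doubling the width improves it by only one unit. The lower bound holds on very large set packing instances, for every variable ordering and every method of compilation. If the objective is known and the ordering is prescribed, the worst-case ratio falls to $(1+o(1))\,\tau\ln\tau$, where $\tau=w/\ln W$, provided $W$ is superpolynomial and subexponential in $w$. This ratio is attained by an algorithm that chooses node mergers in a single bottom-up pass.

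**Keywords:** nonserial decision diagrams, relaxed decision diagrams, induced width, set packing, worst-case analysis

## 1 Introduction

Relaxed decision diagrams represent a superset of the feasible set within a prescribed width. They were introduced for constraint propagation [1] and have become a standard source of optimization bounds [3]. Nonserial DDs [10, 11] arrange their layers in a tree rather than a path, much as AND/OR decision diagrams do [14]. They can be far smaller than serial DDs when the induced width is small.

Hooker [11] extends node merger and node splitting to nonserial DDs. He suggests that their relaxations may be of high quality, because less approximation is needed to reach a manageable size. This raises a quantitative question. Width $2^w$ gives the exact optimum at induced width $w$. What does a width $W<2^w$ guarantee? We answer the question for packing problems, which include both problem classes tested in [11].

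Two lines of earlier work are relevant. The first concerns the size of exact representations. Serial DDs can require $n^{\Omega(w)}$ nodes for $n$ variables and treewidth $w$ [15], although they simulate certain tree-structured diagrams in quasipolynomial size [4]. Pure dynamic programs for weighted independent set need $2^{\Omega(w)}$ operations on graphs of bounded degree [13]. Lower bounds for approximate dynamic programs appear in [12], but they do not address the tradeoff between $w$ and $W$.

The second line trades accuracy against table size, as in mini-bucket elimination [7]. The closest result is that of Czumaj et al. [6], who split a graph into parts of small treewidth and approximate independent set within a factor of about $w/\log_2W$ using tables of size $W$. See [5] for later developments. One might expect a relaxed nonserial DD to achieve the same factor. We show that it cannot. We know of no earlier worst-case analysis of these diagrams.

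Our results are as follows. All concern packing problems with nonnegative linear objectives.

- For any ordering of induced width $w$ and any $W\le2^w$, there is a relaxed nonserial DD of width at most $W$ whose bound is within a factor $w+1-\lfloor\log_2W\rfloor$ of the optimum for all objectives at once (Section 3).
- No smaller factor can be guaranteed for all objectives at once. This holds for set packing, even if the ordering is chosen freely and the DD is built by arbitrary means (Section 4).
- For a known objective, a simple algorithm compiles a relaxed nonserial DD of width at most $\sum_{i\le r}\binom wi$ with ratio $O(w/r)$ (Section 5).
- For a prescribed ordering, this algorithm is asymptotically optimal, including the leading constant, when the width is superpolynomial and subexponential in $w$ (Section 6).

For example, at $W=2^{w/2}$ with $w$ even, the best guarantee without knowledge of the objective is $w/2+1$. With that knowledge it is less than 10 for large $w$.

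## 2 Basic Definitions

Consider a set packing problem with five variables, whose conflicts form the path

$$a_1 - y_1 - z - y_2 - a_2. \tag{1}$$

If the variables are ordered $a_1,a_2,z,y_1,y_2$, the dependency tree runs through $a_1,a_2,z$ and then branches to $y_1$ and $y_2$. The induced width is 2. An exact DD needs four nodes in layer $z$, because the values of both $a_1$ and $a_2$ are still relevant there.

In general, we identify a solution with the set $P\subseteq V$ of variables equal to 1. In a *packing problem*, a satisfied constraint remains satisfied when any variable is changed from 1 to 0. We assume that every singleton is feasible. An *objective* is a vector $c\ge0$, and $\mathrm{opt}(c)$ is the maximum of $c(P)=\sum_{v\in P}c_v$ over feasible $P$. The *primal graph* joins variables that share a constraint, and we take it to be connected. For set packing, the feasible solutions are the independent sets of this graph. Every graph arises in this way, with its edges serving as elements.

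Given an ordering, the *induced graph* is obtained by processing the variables in reverse order and joining the earlier neighbors of each. The *context* $K(v)$ is the set of earlier neighbors of $v$ in the induced graph. The *induced width* is $\max_v|K(v)|$. The last member of $K(v)$ is the parent of $v$ in the *dependency tree*. We use three standard facts.

**(F1)** The set $K(v)\cup\{v\}$ is a clique of the induced graph, and $K(u)\subseteq K(v)\cup\{v\}$ when $u$ is a child of $v$.

**(F2)** A variable $a$ belongs to $K(v)$ if and only if $a$ precedes $v$ and the primal graph contains a path from $a$ to $v$ whose interior variables all follow $v$ [16].

**(F3)** A set $Q$ is feasible if $(Q\cap K(v))\cup\{v\}$ is feasible for every $v\in Q$.

To verify (F3) for a given constraint, let $v$ be the last variable of $Q$ that occurs in it. At induced width $w$, one can greedily assign $w+1$ colors so that each variable differs from all members of its context. The color classes are feasible by (F3), and so

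$$c(V)\le (w+1)\,\mathrm{opt}(c). \tag{2}$$

Two vertices of a rooted tree are *comparable* if one is an ancestor of the other. A *pseudo-tree* [9] is a rooted tree $T$ on $V$ in which the ends of every primal edge are comparable. Every dependency tree is a pseudo-tree, and so is every arrangement of $V$ in a path. We write $T_u$ for the set consisting of $u$ and its descendants.

A *DD on $T$* has a layer of nodes for each variable, with a single node in the root layer. Each node permits one or both values of its variable. For each permitted value, it has an arc to one node in every child layer, or to a terminal node if there is no child. The *width* is the size of the largest layer.

The DD *represents* $P$ if one can follow the values of $P$ down from the root without meeting a forbidden value. In that case $P$ passes through one node in each layer. The DD is *relaxed* if it represents every feasible solution. Its *bound* for $c$ is the maximum of $c(P)$ over represented sets $P$.

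The node that $P$ reaches in a layer depends only on the values of the variables above that layer. Represented sets can therefore be *spliced*. If $P$ and $P'$ pass through the same node in layer $u$, then $(P\setminus T_u)\cup(P'\cap T_u)$ is also represented.

## 3 Relaxation without the Objective

A DD that serves as a constraint store or a flow formulation is often compiled once and used with many objectives. A natural way to compile it is to remember only part of each context. In example (1), we obtain width 2 by remembering only the preceding variable on each branch. The DD then overlooks the conflicts between $a_i$ and $y_i$, but each set it represents is a union of two feasible sets. This generalizes as follows.

**Theorem 1** *Consider a packing problem, an ordering of induced width at most $w$, and an integer $W$ with $1\le W\le2^w$. There is a relaxed DD of width at most $W$ on the dependency tree whose bound is at most $(w+1-\lfloor\log_2W\rfloor)\,\mathrm{opt}(c)$ for every $c\ge0$.*

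*Proof* Let $j=\lfloor\log_2W\rfloor$. We define a memory $M(v)\subseteq K(v)$ for each variable, beginning with the empty set at the root. For a child $u$ of $v$, let $M(u)$ be $(M(v)\cup\{v\})\cap K(u)$, with its earliest member removed if it has $j+1$ members. Then $|M(u)|\le j$, and

$$|K(u)\setminus M(u)|\le w-j. \tag{3}$$

Indeed, if a member is removed, then $|M(u)|=j$. Otherwise $K(u)\setminus M(u)\subseteq K(v)\setminus M(v)$ by (F1), and (3) follows by induction.

The nodes of layer $v$ are the subsets $S$ of $M(v)$. Value 0 is always permitted and leads to $S\cap M(u)$ in each child layer $u$. Value 1 is permitted when $S\cup\{v\}$ is feasible and leads to $(S\cup\{v\})\cap M(u)$. Thus $P$ is represented exactly when $(P\cap M(v))\cup\{v\}$ is feasible for all $v\in P$. In particular, the DD is relaxed.

By (3), we can greedily assign $w+1-j$ colors so that each $v$ differs from all members of $K(v)\setminus M(v)$. Let $P$ be represented, and let $Q$ consist of its members of one color. Then $Q\cap K(v)\subseteq P\cap M(v)$ for every $v\in Q$, so $Q$ is feasible by (F3). Hence $P$ is a union of $w+1-j$ feasible sets. ∎

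## 4 A Lower Bound for Every Ordering

Suppose a relaxed DD for example (1) has width 3. Two assignments to $(a_1,a_2)$ reach the same node in layer $z$, and so the DD represents a set containing some conflicting pair $\{a_i,y_i\}$. Now replace each $y_i$ by a copy of the whole example, whose variables all conflict with $a_i$ and whose first variable conflicts with $z$. The induced width increases by one, and the DD must represent a set containing a triangle.

This argument depends on the ordering, since another ordering makes (1) trivial. The main result is that there are instances for which no ordering helps.

**Theorem 2** *For all integers $w\ge1$ and $1\le W\le2^w$, there is a set packing problem, having an ordering of induced width at most $w$, with the following property. Every relaxed DD of width at most $W$, on any pseudo-tree, represents a set that contains a clique of $w+1-\lfloor\log_2W\rfloor$ variables.*

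If $c$ is the indicator vector of this clique, then $\mathrm{opt}(c)=1$. The factor in Theorem 1 is therefore exact.

Let $k=\lfloor\log_2W\rfloor+1$, so that $W<2^k$ and the clique must have $w+2-k$ vertices. The case $k=w+1$ is trivial. If $k=1$, we use the complete graph on $w+1$ vertices, since a relaxed DD of width 1 represents every set. We therefore assume $2\le k\le w$. We first describe a configuration that enlarges the clique by one vertex, and then construct a graph that contains such configurations for every pseudo-tree.

We need some terminology, relative to a fixed graph and pseudo-tree $T$. A DD *covers* a set if it represents a superset of it. A vertex set $H$ is *$m$-forcing* if every DD on $T$ of width less than $2^k$ that covers all independent subsets of $H$ also covers an $m$-clique of $H$. A single vertex is 1-forcing.

A *cascade* with parameters $(m,h,b,d)$ is a family of disjoint vertex sets, called *blocks*, with the following structure.

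- Generation 0 consists of $k$ singleton blocks $\{a_1\},\dots,\{a_k\}$.
- Every vertex in a block of generation $g<d$ *owns* $b$ blocks of generation $g+1$. Each of these has just one owner, is $m$-forcing, and has at most $h$ vertices.
- Each vertex is adjacent to all vertices of the blocks it owns. There are no other edges between different blocks.

The cascade is *aligned* with a vertex $z$ outside it if every $a_i$ is an ancestor of $z$ and every vertex of the cascade is comparable with $z$.

**Lemma 1** *For every $h\ge1$ there are $b$ and $d$, depending only on $h$ and $k$, such that the union $H$ of any aligned cascade with parameters $(m,h,b,d)$ is $(m+1)$-forcing.*

*Proof* Set

$$p=2^{-h-1},\qquad \Lambda=\frac{2^k(h+1)}{p},\qquad \varepsilon=\frac{p^k}{4k},\qquad b=\frac{2\Lambda}{p}+3,\qquad d=\frac{\Lambda}{\varepsilon}+1 .$$

Let $D$ have width less than $2^k$ and cover all independent subsets of $H$. Write $y_C$ for the owner of block $C$.

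Suppose there is a block $C$ such that $D$ covers $I\cup\{y_C\}$ for every independent $I\subseteq C$. Delete the 0-arcs that leave layer $y_C$, along with any resulting dead ends. The new DD covers all independent subsets of $C$ and therefore an $m$-clique of $C$. Every set it represents contains $y_C$, so $D$ covers an $(m+1)$-clique, as desired.

It remains to show that such a block exists. Suppose to the contrary that every owned block $C$ has an independent subset $I_C$ for which $I_C\cup\{y_C\}$ is not covered. Say that a node *excludes* $C$ if no represented set passing through it contains $I_C$.

*Step 1: a typical node excludes few blocks.* Independently for each block $C$, draw $R_C$ uniformly from the independent subsets of $C$, and let $R=\bigcup_CR_C$. Each vertex lies in $R$ with probability at most $1/2$. Let $X$ be the union of the sets $R_C$ over the blocks that have no owner in $R$. Then $X$ is an independent set, and $\Pr[y\in X]\ge p$ for every $y\in H$. The event

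$$E_C=\{R_C=I_C\text{ and }y_C\notin R\}$$

also has probability at least $p$, and it implies $I_C\subseteq X$.

For each value of $X$, fix a represented superset, and let $\nu_u$ be its node in layer $u$. We claim that for every layer $u$ and every family $\mathcal C$ of blocks with distinct owners,

$$\sum_{C\in\mathcal C}\Pr[\nu_u\text{ excludes }C]\le\Lambda. \tag{4}$$

Suppose a node $\nu$ of layer $u$ excludes $t$ members of $\mathcal C$. If $\nu_u=\nu$, none of the corresponding $t$ events $E_C$ occurs. Each event depends on the draws in two blocks, namely $C$ and the block containing $y_C$. These pairs of blocks form a forest of maximum degree at most $h+1$, which has a matching with at least $t/(h+1)$ edges. The events in the matching are independent, so

$$t\,\Pr[\nu_u=\nu]\le t\,e^{-pt/(h+1)}\le (h+1)/p .$$

Summing over the nodes of the layer gives (4).

*Step 2: each block must be excluded somewhere.* Let the *spine* consist of the proper ancestors of $z$. A spine layer lies *between* two spine vertices if it is strictly below the upper one and at or above the lower one. Let $C$ be a block whose owner $y$ is on the spine. An *anchor* of $C$ is a spine vertex $q\in C$ such that, with probability at least $\varepsilon$, the node $\nu_u$ excludes $C$ for every $u$ between $q$ and $y$. We claim that if $C$ has no anchor, then

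$$\Pr[\,y\in X\text{ and }\nu_z\text{ does not exclude }C\,]\le2\varepsilon. \tag{5}$$

Let $q^-$ be the lowest vertex of $I_C$ above $y$, and $q^+$ the highest spine vertex of $I_C$ below $y$, when they exist. Outside an event of probability at most $2\varepsilon$, there are layers $u^-$ and $u^+$, between $y$ and $q^-$ and between $y$ and $q^+$ respectively, whose nodes do not exclude $C$. If $q^-$ does not exist, let $u^-$ be the root. If $q^+$ does not exist, let $u^+=z$.

The set $T_{u^-}\setminus T_{u^+}$ contains $y$. It contains no vertex of $I_C$, because every such vertex lies on the spine or in $T_z$. Suppose that $y\in X$ and $\nu_z$ does not exclude $C$, and start with the chosen superset of $X$. Splice in, on $T_{u^+}$, a represented set through $\nu_{u^+}$ that contains $I_C$. Unless $u^-$ is the root, also splice in, outside $T_{u^-}$, a represented set through $\nu_{u^-}$ that contains $I_C$. The result contains $I_C\cup\{y\}$, which is impossible. This proves (5).

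*Step 3: every $a_i$ owns a block with no anchor.* Call a spine vertex *loose* if it owns a block with no anchor. By (5), $\nu_z$ excludes such a block with probability at least $p-2\varepsilon\ge p/2$. By (4), at most $2\Lambda/p$ vertices are loose. Hence a spine vertex of generation less than $d$ that is not loose owns three blocks with anchors that are not loose.

If some $a_i$ is not loose, we thereby obtain a complete ternary tree of depth $d$ on spine vertices, in which each edge joins an owner to an anchor. Some gap between consecutive spine vertices is crossed by $d$ edges of this tree with distinct owners. This is clear for $d=1$. For larger $d$, each of the three principal subtrees has a gap crossed by $d-1$ such edges, by induction. Take the subtree whose gap is in the middle. The rest of the tree is connected and has vertices on both sides of that gap, so it supplies one more edge.

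At the layer just below the gap, (4) gives $d\varepsilon\le\Lambda$, contrary to the choice of $d$. So every $a_i$ owns a block $C_i$ with no anchor.

*Step 4: counting nodes.* Fix $S\subseteq\{1,\dots,k\}$. With probability at least $p^k>2k\varepsilon$, we have $a_i\in X$ for all $i\in S$, and $E_{C_i}$ occurs for all $i\notin S$. By (5), in some such outcome $\nu_z$ excludes $C_i$ for every $i\in S$. It does not exclude $C_i$ for $i\notin S$, because $I_{C_i}\subseteq X$. Distinct sets $S$ therefore yield distinct nodes. Layer $z$ then has at least $2^k$ nodes, a contradiction. ∎

We now construct the graph. We use the familiar device of encoding all plays of an on-line game in one graph of bounded treewidth, as is done for coloring in [8].

Let $U_0=\bar U_0$ be a single vertex. In round $i$, add one new vertex for every clique $B$ of $\bar U_{i-1}$ with $|B|\le w$ and every nonempty $N\subseteq B$. Join it to $B$ in $\bar U_i$ and to $N$ in $U_i$. The primal graph will be $U_n$ for a sufficiently large $n$. It is connected. In order of creation its induced graph is contained in $\bar U_n$, and so the induced width is at most $w$. We call the cliques of $\bar U_n$ *bags*. Adjacency always refers to $U_n$.

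Given a pseudo-tree $T$ of $U_n$, we select vertices one at a time, beginning with the vertex of $U_0$. The $i$th *request* names a bag $B$ of at most $w$ selected vertices and a nonempty $N\subseteq B$. It selects the corresponding vertex $v$ of round $i$. Then $B\cup\{v\}$ is a bag, and the neighbors of $v$ among previously selected vertices are exactly $N$. Requests may depend on $T$.

**Lemma 2** *For each $m\ge1$ there is a number $n_m$, depending only on $m$ and $k$, with the following property. Suppose at least $n_m$ rounds remain, and $Q\cup\{z\}$ is a bag of selected vertices with $z\notin Q$ and $|Q|\le w+2-k-m$. Then at most $n_m$ requests yield an $m$-forcing set $H$ of newly selected vertices such that*

*(a) every vertex of $H$ is adjacent to all of $Q$, and to no previously selected vertex outside $Q\cup\{z\}$;*

*(b) every $y\in H$ has a "port" $z_y\notin H$, which is either $z$ or a newly selected descendant of $z$, such that $y$ is comparable with $z_y$ and $Q\cup\{y,z_y\}$ is a bag.*

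*Proof* For $m=1$, request one vertex with $B=N=Q\cup\{z\}$, and let its port be $z$. The request is legal because $k\ge2$.

Now assume the lemma for $m$. In proving it for $m+1$, we have $|Q|\le w-k$.

We first find generation 0 of a cascade. We maintain a vertex $z'$, which is $z$ or a new descendant of $z$. We also maintain an independent set $A$ of new vertices above $z'$, such that $Q\cup A\cup\{z'\}$ is a bag. Initially $z'=z$ and $A=\emptyset$. While $|A|<k$, request a vertex $v$ with

$$B=Q\cup A\cup\{z'\},\qquad N=Q\cup\{z'\}.$$

Then $|B|\le w$, and $v$ is comparable with $z'$ because the two are adjacent. There are two cases.

- If $v$ is above $z'$, add $v$ to $A$.
- If $v$ is below $z'$, add $z'$ to $A$ provided it is new and has no neighbor in $A$. Then, whether or not it was added, let $v$ become $z'$.

After a step that fails to enlarge $A$, the vertex $z'$ is new and has no neighbor in $A$, so the next step enlarges $A$. We therefore reach $A=\{a_1,\dots,a_k\}$ within $2k$ requests. Let the final $z'$ be the port of every $a_i$.

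Take $b$ and $d$ from Lemma 1 with $h=n_m$. For each vertex $y$ of generation less than $d$ in turn, apply the induction hypothesis $b$ times to the set $Q\cup\{y\}$ and the vertex $z_y$. This produces the $b$ blocks owned by $y$, along with ports for their vertices.

No port belongs to any block, so (a) implies that the blocks form a cascade. By (b), every port is $z'$ or a descendant of $z'$. A vertex comparable with such a port is comparable with $z'$. The cascade is therefore aligned with $z'$, and its union is $(m+1)$-forcing by Lemma 1. Properties (a) and (b) hold for the $a_i$ by construction and are inherited by the other blocks. The number of requests is bounded in terms of $k$ and $n_m$. ∎

*Proof of Theorem 2* Let $m=w+2-k$ and $n=n_m$. For any pseudo-tree of $U_n$, apply Lemma 2 with $Q=\emptyset$ and $z$ the vertex of $U_0$. A relaxed DD covers every independent subset of the resulting set $H$. If its width is at most $W<2^k$, it therefore covers an $m$-clique. ∎

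The loss in Theorem 2 is caused by the requirement that the tree accommodate every constraint, including those the relaxation ignores. To see this, use the partition of Czumaj et al. [6]. Color the induced graph with $w+1$ colors, and divide the colors into groups of at most $k$. By (F1), the problem restricted to one group has induced width at most $k-1$, so its components have exact nonserial DDs of width at most $W$. Placed side by side, these DDs have ratio at most $\lceil(w+1)/k\rceil$ for all objectives. However, they do not lie on a pseudo-tree of the original problem.

If the primal graph has *pathwidth* $w$, one can color an interval supergraph instead. The pieces are then serial DDs and can be concatenated into one. Thus reordering achieves a ratio of about $w/\log_2W$ at pathwidth $w$, whereas at treewidth $w$ it cannot guarantee better than $w+1-\lfloor\log_2W\rfloor$.

## 5 Relaxation for a Known Objective

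Theorem 2 chooses the objective after seeing the DD. In example (1), if we know that $y_1$ has weight zero, we can forget $a_1$ at no cost. In general, we can let the benefits-to-go decide what to forget.

Fix an integer $r$ with $1\le r\le w$. The states of layer $v$ are the sets $S\subseteq K(v)$ with $|S|\le r$, regarded as the selected variables that are still remembered. When $v$ is selected, each child layer either remembers it or merges the resulting state with the one in which $v$ was not selected. Algorithm 1 picks the alternative with the smaller benefit-to-go $g$. Arcs from a layer with no children go to a terminal node.

**Algorithm 1** Bottom-up compilation of a relaxed nonserial DD.

```
for all variables v, in reverse order do
    for all S ⊆ K(v) with |S| ≤ r do
        for all children u of v do create a 0-arc from S to S ∩ K(u)
        g_v(S) ← Σ_u g_u(S ∩ K(u))
        if S ∪ {v} is feasible then
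            for all children u of v do
                S'_u ← S ∩ K(u)
                if |S| < r and g_u(S'_u ∪ {v}) < g_u(S'_u) then
                    S'_u ← S'_u ∪ {v}
                create a 1-arc from S to S'_u
            g_v(S) ← max{ g_v(S), c_v + Σ_u g_u(S'_u) }
delete all nodes that cannot be reached from the root
```

The width is at most $W_r=\sum_{i\le r}\binom wi$. The algorithm uses $O(|V|\,W_r)$ table operations and feasibility tests.

**Theorem 3** *For a packing problem, an ordering of induced width at most $w$, and an objective $c\ge0$, Algorithm 1 yields a relaxed DD whose bound $\beta$ satisfies*

$$\beta\le\left(\frac{w}{(1-\gamma)r}+(w+1)e^{-\gamma^2r/2}\right)\mathrm{opt}(c)\qquad\text{for all }0<\gamma<1 .$$

*In particular, the ratio is at most $8w/r$, and at most $(1+o(1))\,w/r$ as $r\to\infty$.*

*Proof* Every state reached by a solution is a subset of that solution, so the DD is relaxed. Its bound $\beta$ is the value of $g$ at the root. We compare the algorithm's choices with random ones, in the manner of randomized rounding with alterations [2].

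Let $R$ contain each variable independently with probability $\delta=(1-\gamma)r/w$. We construct sets $Q\subseteq P$ from the top down. At variable $v$, let $S_v=Q\cap K(v)$. Let $x_v$ be a permitted value that attains the maximum defining $g_v(S_v)$, with ties broken by a fixed rule. Put $v$ in $P$ if $x_v=1$. Put it in $Q$ as well if $v\in R$ and $|S_v|<r$.

By (F1), the state $S_u$ of each child $u$ is one of the alternatives that Algorithm 1 considers for state $S_v$ and value $x_v$. Since the algorithm takes the smaller benefit-to-go,

$$g_v(S_v)\le c_vx_v+\sum_u g_u(S_u).$$

Summing over $v$ gives $\beta\le c(P)$ for every $R$. Moreover, $Q$ is feasible by (F3).

The pair $(x_v,S_v)$ is independent of whether $v\in R$, and $S_v\subseteq R\cap K(v)$. The Chernoff bound gives

$$\Pr[\,|S_v|\ge r\,]\le\big((1-\gamma)e^{\gamma}\big)^r\le e^{-\gamma^2r/2}.$$

It follows that

$$\mathrm{opt}(c)\ge \mathbb E\,c(Q)=\delta\sum_vc_v\Pr[\,v\in P,\ |S_v|<r\,]\ge\delta\big(\beta-e^{-\gamma^2r/2}c(V)\big).$$

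This and (2) give the stated inequality. The two special cases use $\gamma=1/2$ and $\gamma=r^{-1/3}$. ∎

## 6 A Lower Bound for a Known Objective

Algorithm 1 uses about $\log_2(w/r)$ bits to name each variable it remembers. We now show that this overhead is unavoidable when the ordering is prescribed. For $\alpha>1$, let $\lambda=\lambda_\alpha\in(1,2)$ be the solution of

$$\lambda^{-1}+\lambda^{-\alpha}=1. \tag{6}$$

For example, $\lambda_2$ is the golden ratio. As $\alpha\to\infty$, we have $\ln\lambda_\alpha\sim(\ln\alpha)/\alpha$.

**Theorem 4** *For every $\alpha>1$ and all positive integers $\ell,L$, there are a set packing problem, an objective $c\ge0$ with $\mathrm{opt}(c)=1$, and an ordering of induced width at most $\ell+L$ with the following property. If $\eta=1-\log_\lambda(2W)/\ell$ is positive, every relaxed DD of width at most $W$ on the dependency tree has bound at least $\min\{\alpha,\,1+L\eta\}$.*

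*Proof* Let $\theta=2^{-1/\ell}$, and choose an integer $b$ so large that

$$(1-1/b)\,\lambda^{-(\alpha+1)\ell/(b-1)}\ge\theta. \tag{7}$$

*The instances.* Let $G_0$ be one variable of weight 1. To form $G_i$, take a complete $b$-ary tree of *items* with $\ell$ levels. An item at depth $t\in\{0,\dots,\ell-1\}$ has weight $b^{-t}/\ell$, so the weights sum to 1.

Traverse the tree depth first. List each item $v$ when it is entered and an *exit* variable $e_v$ when it is left. Insert a *separator* variable between any two consecutive entries. Exits and separators have weight 0. The resulting list is the *trunk*, and consecutive trunk variables conflict.

For each item $v$, add a copy $G^v$ of $G_{i-1}$ with its weights multiplied by $c_v$. Every variable of $G^v$ conflicts with $v$, and its first variable also conflicts with $e_v$. Order the trunk first and then the copies, each in its own order.

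Call $v$ *open* in the trunk layers after $v$, up to and including $e_v$. By (F2), the context of a trunk variable consists of its predecessor and at most $\ell$ open items. The first variable of $G^v$ has context $\{v,e_v\}$, and the other contexts in $G^v$ gain only $v$. Thus $G_i$ has induced width at most $\ell+i$. Its dependency tree is the trunk, with the tree of each $G^v$ attached at $e_v$.

An item $v$ and its copy together contribute at most $c_v$ to a feasible solution, and the set of all items is feasible. Hence the optimal value is 1.

Let $\beta_i$ be the least bound of a relaxed DD for $G_i$ of width at most $W$. Since $\beta_0=1$, the theorem follows for $G_L$ once we show that

$$\beta_i\ge\min\{\beta_{i-1},\alpha\}+\eta. \tag{8}$$

*Runs and their gains.* Fix such a DD for $G_i$. A *run* is a path along the trunk that sets all exits and separators to 0. Every set of items is selected by some run, and we consider only nodes that lie on runs.

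A node *retains* an open item $v$ if all runs through the node select $v$. A run *loses* a selected item $v$ on the first arc that enters a node at which $v$ is open but not retained. No later node of the run retains $v$, because the preceding part of the run can be replaced by one that does not select $v$. Whether an arc loses $v$ therefore depends only on the arc and its end nodes.

Charge $(\alpha-1)c_v$ for selecting $v$, and award $\alpha c_v$ for losing it. The net amount on any part of a run is its *gain*. If a complete run selects $P$ and never loses the members of $P'\subseteq P$, while losing the rest, its gain is $c(P)-\alpha c(P')$.

For $v\notin P'$, the run's node in layer $e_v$ lies on a run that does not select $v$. The part of the DD attached there must then represent every feasible solution of $G^v$, and so it contributes at least $\beta_{i-1}c_v$. Writing $\beta'=\min\{\beta_{i-1},\alpha\}$, the bound is at least

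$$c(P)+\beta'\big(1-c(P')\big)\ge\beta'+c(P)-\alpha c(P').$$

To prove (8), it suffices to find a run with gain at least $\eta$.

*Counting nodes.* The *segment* of item $v$ extends from layer $v$ to the first item or exit after $e_v$, or to the end of the trunk. For a node $\nu$ in layer $v$, let $s(\nu)c_v$ be the largest gain obtainable from $\nu$ over this segment. Then $s(\nu)\ge0$, since one can select nothing. Let $f(\nu)$ be the number of nodes in layer $e_y$ that runs can reach from $\nu$, averaged over the leaves $y$ of the item subtree rooted at $v$. We claim that if this subtree has $h$ levels, then

$$f(\nu)\ge\theta^h\lambda^{h-s(\nu)}. \tag{9}$$

Write $s=s(\nu)$. We may assume $s<h$, since $f(\nu)\ge1$. If $h=1$, selecting and losing $v$ would give $s\ge1$. So the two values of $v$ lead to different nodes in layer $e_v$, and $f(\nu)=2\ge\lambda$.

Now let $h>1$. For $x\in\{0,1\}$, consider the path from $\nu$ that assigns $x$ to $v$ and then takes a route of largest gain through each of the $b$ child segments in turn. Let $\nu_{x,j}$ be the node at which it enters the $j$th child segment. Then

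$$\frac1b\sum_js(\nu_{0,j})\le s,\qquad \frac1b\sum_js(\nu_{1,j})\le s+\alpha-1 .$$

Suppose first that for every $j$, all nodes of the $j$th segment reachable from $\nu_{1,j}$ retain $v$, including those in its first and last layers. These nodes differ from the ones reachable from $\nu_{0,j}$. The induction hypothesis, convexity and (6) give

$$f(\nu)\ge\frac1b\sum_j\big(f(\nu_{0,j})+f(\nu_{1,j})\big)\ge\theta^{h-1}\lambda^{h-s}(\lambda^{-1}+\lambda^{-\alpha})=\theta^{h-1}\lambda^{h-s}.$$

Otherwise, let $j^*$ be the first index for which the supposition fails. Follow the path for $x=1$ to $\nu_{1,j^*}$, cross segment $j^*$ by way of a node that does not retain $v$, and take a route of largest gain through each remaining child segment. Let $\nu'_j$ be the node at which this path enters segment $j$.

The path selects and loses $v$, for a net gain of $c_v$. By the choice of $j^*$, the loss does not occur in any child segment other than $j^*$. The selections in segment $j^*$ cost at most $\alpha\ell c_v/b$. Hence

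$$s\ge1-\frac{\alpha\ell}{b}+\frac1b\sum_{j\ne j^*}s(\nu'_j).$$

Since $s<\ell$, the average of the $b-1$ terms $s(\nu'_j)$ is at most $s-1+(\alpha+1)\ell/(b-1)$. The induction hypothesis, convexity and (7) now give

$$f(\nu)\ge\frac1b\sum_{j\ne j^*}f(\nu'_j)\ge\theta^h\lambda^{h-s}.$$

This proves (9). At the root, it yields $W\ge\frac12\lambda^{\ell-s}$. The root item has weight $1/\ell$, so some run has gain $s/\ell\ge\eta$, as required. ∎

Let $\rho(w,W)$ be the worst-case ratio of bound to optimum for the best relaxed DD of width at most $W$ on the dependency tree. The worst case is taken over packing problems, known objectives $c\ge0$, and prescribed orderings of induced width at most $w$.

**Corollary 1** *Let $\tau=w/\ln W$. If $\tau\to\infty$ and $\ln W/\ln w\to\infty$, then*

$$\rho(w,W)=(1+o(1))\,\tau\ln\tau .$$

*Proof* Fix a small $\gamma>0$. For the upper bound, let $r=\lfloor(1-\gamma)\ln W/\ln\tau\rfloor$, which tends to infinity. Then

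$$\ln W_r\le r\ln(ew/r)=(1-\gamma+o(1))\ln W .$$

So eventually $W_r\le W$, and Theorem 3 gives a ratio of at most $(1+o(1))\,\tau\ln\tau/(1-\gamma)$.

For the lower bound, let $\alpha=(1-2\gamma)\,\tau\ln\tau$, which is $o(w)$. Apply Theorem 4 with $L=\lceil\alpha/\gamma\rceil$ and $\ell=w-L$. Since $\ln\lambda_\alpha\sim(\ln\alpha)/\alpha$, we have $\eta=2\gamma+o(1)$. So eventually $L\eta\ge\alpha$, and the ratio is at least $\alpha$. The result follows because $\gamma$ is arbitrary. ∎

## 7 Conclusions

For packing problems, the worst-case quality of a relaxed nonserial DD depends sharply on what is known when it is compiled. If one DD must serve all nonnegative objectives, each doubling of the width lowers the ratio by exactly one. No choice of ordering, merger rule or splitting rule improves this guarantee. If the objective is known, mergers guided by benefits-to-go give a constant ratio whenever $\log W$ is a constant fraction of $w$.

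The results also suggest that a relaxation should be allowed to change the tree. Discarding constraints before the dependency tree is formed, as in [6], yields a ratio of about $w/\log_2W$ for all objectives. Merging nodes on a tree that accommodates all constraints cannot guarantee this.

Several questions remain. The size of our instances for Theorem 2 grows like a tower of exponentials, so better guarantees may hold when the number of variables is moderate. Theorem 4 uses a prescribed ordering and unequal weights, and we have not determined the effect of removing either condition. Finally, it shows that guaranteeing a ratio below a fixed $\alpha$ requires width $\lambda_\alpha^{\,w-o(w)}$ under a prescribed ordering, but we have not found the exact base of the exponential.

## References

[1] Andersen HR, Hadžić T, Hooker JN, Tiedemann P (2007) A constraint store based on multivalued decision diagrams. In: CP 2007, LNCS 4741, pp 118–132

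[2] Bansal N, Korula N, Nagarajan V, Srinivasan A (2012) Solving packing integer programs via randomized rounding with alterations. Theory of Computing 8

[3] Bergman D, Cire AA, van Hoeve WJ, Hooker JN (2014) Optimization bounds from binary decision diagrams. INFORMS Journal on Computing 26

[4] Berkholz C, Micun M, Razgon I (2026) Restructuring tree decision diagrams. arXiv:2609.21842

[5] Chalermsook P, Fomin F, Hamm T, Korhonen T, Nederlof J, Orgo L (2023) Polynomial-time approximation of independent set parameterized by treewidth. arXiv:2307.01341

[6] Czumaj A, Halldórsson MM, Lingas A, Nilsson J (2005) Approximation algorithms for optimization problems in graphs with superlogarithmic treewidth. Information Processing Letters 94:49–53

[7] Dechter R, Rish I (2003) Mini-buckets: A general scheme for bounded inference. Journal of the ACM 50

[8] Dvořák Z, Kawarabayashi K (2017) Triangle-free graphs of tree-width $t$ are $\lceil(t+3)/2\rceil$-colorable. European Journal of Combinatorics 66

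[9] Freuder EC, Quinn MJ (1985) Taking advantage of stable sets of variables in constraint satisfaction problems. In: IJCAI 1985

[10] Hooker JN (2013) Decision diagrams and dynamic programming. In: CPAIOR 2013

[11] Hooker JN. Nonserial decision diagrams. Manuscript

[12] Jukna S, Seiwert H (2020) Approximation limitations of pure dynamic programming. arXiv:2012.12831

[13] Korhonen T (2021) Lower bounds on dynamic programming for maximum weight independent set. arXiv:2102.06901

[14] Mateescu R, Dechter R, Marinescu R (2008) AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. Journal of Artificial Intelligence Research 33

[15] Razgon I (2014) On OBDDs for CNFs of bounded treewidth. In: KR 2014. arXiv:1308.3829

[16] Rose DJ, Tarjan RE, Lueker GS (1976) Algorithmic aspects of vertex elimination on graphs. SIAM Journal on Computing 5
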